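# The Giving Game without Kickbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Weijland's Giving Game a token is passed around a group of agents, and each holder gives it to the agent from whom it has come most often. The token always ends up shuttling between two agents, which makes the game a model of corruption. Suppose we outlaw the kickback: nobody may hand the token straight back. Who gets the token then?

We show that if every agent breaks ties by a fixed order, the game still becomes periodic, for any number of agents and any history. It settles on a ring, a theta graph, a figure-eight or a dumbbell, and we determine the motion on each. If only finitely many ties occur, it settles on a ring. The list of four shapes holds for a much wider class of loyalty rules, but fails if ties may be broken freely.

A long ban has a very different effect. For each fixed $L\ge14$, if the previous $L$ holders are banned, it is undecidable whether the game becomes periodic, even for games without ties.

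## INTRODUCTION

In the Giving Game [1] each agent counts the gifts it has received from every other agent, and passes the token to its most generous donor. Weijland proves that two agents eventually keep the token to themselves. His proof rests on the immediate return of a gift: once this happens, it happens forever. So let us forbid it.

Try this first without any history, breaking ties alphabetically. Agent $A$ gives to $B$. Since $B$ may not give back, it gives to $C$, and $C$ gives to $A$. The game continues $ABCABC\ldots$ Each of the three gives forever to someone who has never given it anything. We call such a pattern a *ring*.

With a history it is not clear that the game settles at all. An agent now uses its two best donors, these may overtake each other indefinitely, and the counts provide unbounded memory.

We prove that, with a fixed order for ties, at most two agents keep more than two partners (Shape Theorem IV.1). The token eventually repeats one of four explicit patterns (Motion Theorem V.1). We then show that under a ban on the previous $L\ge14$ holders the memory can be put to use: the game simulates any counter machine (Undecidability Theorem VI.1). Bans of length 2 to 13 are not settled here. Earlier work is discussed in Section VII.

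## I  DEFINITION

NOTATION  As in [1], $|(A,B)|$ is the non-negative integer *value* that agent $A$ assigns to another agent $B$. We write $AB$ for a gift from $A$ to $B$.

DEFINITION I.1  A *Giving Game with ban $L$* consists of finitely many agents, at least $L+2$, an initial agent $A_0$ and initial values. A *game path* $A_0A_1A_2\ldots$ is formed as follows. At step $i$:

a) $A_i$ gives the token to an agent $A_{i+1}$ that it values most among those different from $A_i,A_{i-1},\ldots,A_{i-L}$ (negative indices are ignored);

b) $|(A_{i+1},A_i)|$ increases by 1.

A step with more than one choice is a *tie*. The path follows *seniority* if each agent resolves all its ties by its own fixed order of the others.

The game of [1] has $L=0$. Until Section VI we take $L=1$. Most of the argument does not need the values, only the order in which they put the agents.

DEFINITION I.2  Let each of finitely many agents have a *ranking*, a strict linear order of the others. A sequence $A_0A_1\ldots$ is a *loyal path* if the following hold.

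(R1) On receiving the token, $A_i$ may move $A_{i-1}$ up in its ranking, by any number of places or not at all. Rankings change in no other way.

(R2) For $i\ge1$, agent $A_i$ then gives to the first agent in its ranking other than $A_{i-1}$.

(R3) Suppose the set of the first two agents in the ranking of $A$ is eventually constant, and a third agent gives to $A$ infinitely often. Then both of the first two give to $A$ infinitely often.

A seniority path with ban 1 is loyal: rank by value, then by seniority. Property (R3) holds because an unbounded value overtakes a bounded one.

DEFINITION I.3  A gift is *persistent* if it occurs infinitely often. The *community* of a path is the undirected graph formed by its persistent gifts. The path *ends in a ring* if it eventually runs around one cycle, of length at least 3, in one direction.

A *theta* consists of two vertices joined by three internally disjoint paths. A *figure-eight* consists of two cycles with exactly one common vertex. A *dumbbell* consists of two disjoint cycles joined by a path, its *bar*.

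When analysing a path we discard an initial segment, so that only persistent gifts occur. They form a strongly connected directed graph.

## II  RINGS

LEMMA II.1  If a loyal path has a persistent gift $AB$ such that $BA$ is not persistent, then it ends in a ring.

PROOF  Agent $B$ never moves up in the ranking of $A$, so the set of agents above $B$ can only grow. It has at most one member, since $A$ keeps giving to $B$.

If this set stays empty, $A$ gives only to $B$. If it becomes $\{C\}$, then by (R3) the only persistent donor of $A$ is $C$, and again $A$ eventually gives only to $B$. In both cases $AB$ is the only persistent gift from $A$.

Let $DA$ be persistent. Then $D\ne B$, so $AD$ is not persistent, and the argument applies to $DA$. By strong connectivity it reaches every member of the community. So each member has a single persistent recipient, and the path runs around a cycle. By (R2) its length is at least 3. □

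It remains to study loyal paths that use every edge of the community infinitely often in both directions. We call these *two-way* paths.

## III  LAYOUTS

By (R2), every vertex in the community of a two-way path has degree at least 2. The community is not a cycle, since on a cycle the token cannot turn around. A vertex of degree 2 just passes the token on, so we suppress such vertices.

This leaves a connected multigraph $K$ with all degrees at least 3. We call its edges *tracks*. Each track has two *ends*, and $\bar e$ is the end opposite to $e$. A *loop* has both ends at one vertex. Each vertex ranks its ends as it ranks the corresponding neighbours in the community.

To deal with loops we shall also need vertices that are allowed to give back.

DEFINITION III.1  A *layout* is a finite connected multigraph in which each vertex $v$ has a *type* $k(v)\in\{1,2\}$ and a ranking of its ends, together with an infinite sequence of *visits*. Visit $s$ takes place at a vertex $v_s$ and has an *entry* $e_s$ and an *exit* $o_s$, both ends at $v_s$. We require:

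a) $e_{s+1}=\bar o_s$, and every end is an entry infinitely often;

b) at visit $s$ the end $e_s$ may move up, and rankings change in no other way;

c) after this move, $o_s$ is the first end if $v_s$ has type 1, and the first end other than $e_s$ if $v_s$ has type 2.

*Time $t$* refers to the rankings after the move at visit $t$. An end at $v$ is *open* if it is among the first $k(v)$, and *closed* otherwise.

Thus $K$ is a layout in which all vertices have type 2. In every layout $o_t$ is open at time $t$. The next lemma is the analogue of the lemma on white pairs [1, Lemma II.4].

LEMMA III.2  In a layout, every track has an open end at every time.

PROOF  Suppose both ends are closed at time $t$. Let $s\ge t$ be the first visit whose exit lies on this track. Neither end is an entry at visits $t+1,\ldots,s$, so both are still closed at time $s$. But $o_s$ is open. □

The main step is to follow the open end that has waited longest for a gift.

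LEMMA III.3  Suppose a layout has no loops, and each vertex $v$ has more than $k(v)$ ends. Then it consists of two vertices of type 2 joined by three tracks. From some time on the tracks are used in cyclic order, and each entry moves from last place to first.

PROOF  Consider times $t$ by which every end has been an entry. Let $\lambda_t(e)$ be the last visit, up to and including $t$, with entry $e$. Put
$$m(t)=\min\{\lambda_t(e): e\text{ is open at time }t\}.$$
Since every end is an entry infinitely often, $m(t)\to\infty$.

CLAIM 1: Let $m(t)=s$. Then $v_s$ has type 2 and three ends, $e_s$ is first at time $s$, and $o_s$ is closed at time $t$. Moreover $e_{s+1}$ is open at time $t$, with $\lambda_t(e_{s+1})=s+1$.

The end $e_s$ is open at time $t$ and is not an entry at visits $s+1,\ldots,t$. Let $f$ be any end at $v_s$ that is closed at time $t$; there is at least one. Since $e_s$ has not moved up,
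$$e_s\text{ is above }f\text{ at all times }s,\ldots,t. \tag{1}$$
By Lemma III.2, $\bar f$ is open at time $t$, so $\lambda_t(\bar f)\ge s$. The inequality is strict, because $\bar f$ lies at another vertex. Write $\lambda_t(\bar f)=r+1$. Then $s\le r<t$ and $f=o_r$.

By (1), visit $r$ passed over $e_s$ in favour of a lower end. This requires that $v_s$ has type 2 and that $e_s$ was the entry of visit $r$. Hence $r=s$, so $f=o_s$ and $\bar f=e_{s+1}$.

As $f$ was arbitrary, $v_s$ has just one closed end, and so three ends in all. At time $s$ the end $e_s$ is above $o_s$ by (1), and $o_s$ is above the third end because it was chosen.

CLAIM 2: Every sufficiently large integer is a value of $m$.

Let $m(t)=s$. If visit $t+1$ is not at $v_s$, it does not affect $e_s$, and $m(t+1)\le s$. If it is at $v_s$, it does not affect $e_{s+1}$, and Claim 1 gives $m(t+1)\le s+1$. So $m$ tends to infinity and never rises by more than 1.

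By Claims 1 and 2, all vertices have type 2 and three ends, and from some time on every entry is placed first. We consider only such late visits.

CLAIM 3: The first visit to $v_s$ after $s$ enters by the end in last place and exits by $e_s$.

At time $s$ the ranking at $v_s$ is $(e_s,o_s,g)$, where $g$ is the third end. Choose $t$ with $m(t)=s$. Since $o_s$ is closed at time $t$, the next visit to $v_s$ occurs by time $t$. Its entry is not $e_s$, as $\lambda_t(e_s)=s$. Nor is it $o_s$, which would then be placed first, contrary to (1). So the entry is $g$, the ranking becomes $(g,e_s,o_s)$, and the exit is $e_s$.

CLAIM 4: There are two vertices.

With $n$ vertices there are $3n/2$ tracks and $2n$ open ends. By Lemma III.2, exactly $n/2$ tracks are open at both ends.

Fix a late time $t$ and a vertex $v\ne v_t$, last visited at $s<t$. Then $o_s$ is open at time $t$. By Claim 3, the next visit to $v_{s+1}$ after $s+1$ exits by $e_{s+1}$ and sends the token to $v$. So that visit does not occur before $t$. If it occurs at $t$, then $e_{s+1}$ is the exit, and if it occurs later, $e_{s+1}$ is still first at time $t$. Either way, the track by which the token last left $v$ is open at both ends.

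Different vertices $v,w\ne v_t$ give different tracks, since otherwise the later of the two departures would have led to a further visit to the other vertex. Hence $n-1\le n/2$, and $n=2$.

The two vertices are visited alternately, so Claim 3 says that $o_{s+2}=e_s=\bar o_{s-1}$. The sequence of tracks therefore has period 3. □

## IV  FOUR SHAPES

THEOREM IV.1 (SHAPE)  Every loyal path either ends in a ring, or is a two-way path whose community is a theta, a figure-eight or a dumbbell.

PROOF  By Lemma II.1 we may assume that the path is two-way. Consider its layout $K$.

A *lollipop* is a vertex with three ends, two of which form a loop. Its other track is its *stick*. An *anchor* of a vertex $v$ is either a loop at $v$, or a stick that joins $v$ to a lollipop other than $v$.

CLAIM: At all late times, each anchor of $v$ has an open end at $v$.

For a loop this is Lemma III.2. For a stick leading to a lollipop $w$, let $e$ be its end at $v$. If the token is at $w$, it last left $v$ by $e$, so $e$ is open. If the token is elsewhere, it must exit by $e$ before it can enter by $e$. At that exit $e$ is open and has not moved up in the meantime. So it is open now.

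Suppose some vertex has two anchors. By the Claim, its two open ends belong to these anchors at all late times. Every end is an exit infinitely often, so the vertex has no ends outside these anchors. Its degree is at least 3, so the anchors are two loops, or a loop and a stick. Since $K$ is connected, the community is a figure-eight or a dumbbell.

Now suppose that every vertex has at most one anchor. Then no stick joins two lollipops. Remove all loops, lollipops and sticks. What remains is a non-empty connected multigraph $K'$ without loops.

A vertex without an anchor keeps all its ends, and we let it keep type 2. A remaining vertex $v$ with an anchor keeps at least two ends: it loses one end of a stick, or it loses a loop and had degree at least 4. We give it type 1.

At such a vertex $v$, regard everything from an entry by a remaining end to the next exit by a remaining end as a single visit. During this visit only the first entry can change the relative order of the remaining ends. The final exit is open in $K$, and the other open end belongs to the anchor. So the final exit is the first of the remaining ends, as type 1 requires.

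Hence $K'$ is a layout to which Lemma III.3 applies. In particular it has no vertex of type 1. So nothing was removed, and the community is a theta. □

The theorem has a consequence for model railways. A *switch* joins a stem to two branches, one of which is selected. A train arriving by the stem takes the selected branch. A train arriving by either branch takes the stem. Call a switch *sticky* if it can change its selection only when the train arrives by the unselected branch, and ignores only finitely many such arrivals in a row.

COROLLARY IV.2  On a finite railway of sticky switches without dead ends, a train ends up on a ring or a dumbbell. At most two switches change infinitely often.

PROOF  Subdivide the rails to obtain a simple graph, and let every vertex rank its non-neighbours last. Let each switch rank its stem first and its selected branch second. The journey is a loyal path.

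There is no vertex of degree 4, which excludes the figure-eight. A branch is never placed first, which excludes the theta by Lemma III.3. Finally, a switch that changes infinitely often has degree 3 in the community. □

## V  MOTION AND TIES

We return to the values. Greek letters denote oriented tracks, and $\alpha^{-1}$ is $\alpha$ run backwards.

THEOREM V.1 (MOTION)  A seniority path with ban 1 is eventually periodic. With suitable names and orientations, its period is one of the following.

| Community | Period |
|---|---|
| ring | once around |
| theta with parallel tracks $\alpha,\beta,\gamma$ | $\alpha\beta^{-1}\gamma\,\alpha^{-1}\beta\gamma^{-1}$ |
| figure-eight with loops $\alpha,\beta$ | $\alpha\beta\alpha^{-1}\beta^{-1}$ |
| dumbbell with loops $\alpha,\beta$ and bar $\gamma$ | $\alpha\,\gamma\beta\gamma^{-1}\,\alpha^{-1}\,\gamma\beta^{-1}\gamma^{-1}$ |

In the last three cases infinitely many ties occur. Every simple graph of one of the four shapes is the community of some seniority path with ban 1.

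PROOF  We go through the two-way cases of Theorem IV.1.

*Theta.* The period is given by Lemma III.3. At a late visit let the three ends have values $x\ge y\ge z$ in order of rank. This visit chooses between $y$ and $z$, and the next visit to the same vertex chooses between $x$ and $y$. At that next visit the last end moves to first place, so $z+1\ge x$. Hence $x=y$ or $y=z$, and one of the two visits is a tie.

*Figure-eight and dumbbell.* A loop is never run twice in succession. For if the token returns by its end $b$ and leaves again by its end $a$, then $a$ is first among the ends other than $b$, and the token stays in the loop forever. So the two loops are run alternately, with the bar in between in the case of a dumbbell.

It follows that both ends of a loop are permitted whenever the token sets out on it. The token leaves by the higher end and adds 1 to the value of the lower. Nothing else changes these two values. At some point the lower end overtakes the higher. The following run restores the former difference, and hence the former order. From then on the directions alternate, which gives the stated periods. The two differences are consecutive integers that produce opposite orders, so one of them is 0 and gives a tie.

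*Existence.* Given one of the graphs, let neighbours value each other at 1 and non-neighbours at 0. Start at a vertex of degree 2. For a ring nothing more is needed. For a dumbbell, let the two vertices of degree 3 value the bar at 3; it then stays first at both.

In the periods of the theta and the figure-eight, each end is an entry exactly once, and each exit is the previous entry at the same vertex. Let the initial agent prefer the desired direction. If a vertex is to be entered by $f_1,\ldots,f_d$ in this order, give it the seniority order $f_d,\ldots,f_1$, with $f_d$ most senior. It answers $f_1$ with $f_d$, and each later $f_j$ with $f_{j-1}$. After one period its values are equal again. □

So the token ends by repeating either a cycle or a commutator of two closed walks. For the theta these walks are $\alpha\beta^{-1}$ and $\gamma\beta^{-1}$.

COROLLARY V.2  A game path with ban 1 that has only finitely many ties ends in a ring.

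PROOF  After its last tie the path follows any seniority order, and the analysis above concerns only its tail. □

COROLLARY V.3  Given a game with ban 1 and seniority orders, one can compute finite words $U,W$ such that the path is $UWWW\ldots$ In particular it is decidable whether a given agent ever receives the token.

PROOF  Try all pairs $U,W$ with $W$ non-empty. At each position of the $j$-th copy of $W$, every value is an affine function of $j$. Checking a pair therefore amounts to checking the ban and finitely many linear inequalities in $j$. By Theorem V.1 some pair passes. □

Some consistency in breaking ties is necessary, as the following example shows.

EXAMPLE  Join agents $A$ and $B$ by tracks $\sigma,\tau_1,\ldots,\tau_d$, oriented from $A$ to $B$. Add a loop $\alpha$ at $A$ and a loop $\beta$ at $B$, and give every track two inner agents. Neighbours value each other at 1 and non-neighbours at 0, with two exceptions: $A$ and $B$ value $\sigma$ at 5, and $B$ values both ends of $\beta$ at 2.

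Let the token start on $\sigma$ and move to $A$. It can then repeat
$$(\tau_1\sigma^{-1}\cdots\tau_d\sigma^{-1}\,\alpha\sigma)\;(\tau_1^{-1}\sigma\cdots\tau_d^{-1}\sigma\,\beta\sigma^{-1})\;(\alpha^{-1}\sigma)\;(\beta^{-1}\sigma^{-1}).$$
Indeed, $\sigma$ always has the highest value at $A$ and at $B$, so only the choices after an entry by $\sigma$ need checking. In the four brackets these are made by $A,B,A,B$ respectively. In the first period, the chooser's values for (each $\tau_i$, the start of its loop, the finish of its loop) are
$$(1,1,1),\quad(2,2,2),\quad(2,1,2),\quad(2,2,3).$$
So every choice is maximal. Each period adds 1 to all these values. The community has $d+2$ independent cycles, where $d$ is arbitrary.
[END EXAMPLE]

## VI  LONG BANS

A *counter machine* has finitely many counters, initially zero, and a finite program. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if not, or halts. It is undecidable whether a counter machine halts [6].

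THEOREM VI.1 (UNDECIDABILITY)  Fix $L\ge14$. From a counter machine one can compute a Giving Game with ban $L$ whose path has no ties. The path ends in a ring if the machine halts, and is not eventually periodic otherwise. Even for games without ties, it is undecidable whether the path is eventually periodic, and whether a given agent ever receives the token.

We build the game on a graph. Non-neighbours value each other at 0 and neighbours positively. The holder will always have a permitted neighbour, so the token follows edges.

The parts of the graph are joined by *corridors*. A corridor is a path with $L+1$ inner agents, each of whom initially values both neighbours at 1. The only cycles with at most $L+1$ agents will be the *tables*. These are disjoint cycles of at most 15 agents, called *seats*, with one corridor at each seat.

Any $L+1$ consecutive holders are distinct. So a neighbour other than the previous holder is banned in exactly one situation: the token has just passed all seats of a table in succession, and that neighbour is the first of them. In particular, a token that enters a corridor runs through it.

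The difficulty is that every use of a part changes its values. We need parts that keep working however often, and in whatever order, they are used.

Number the seats of a table cyclically. Initially seat $i$ values its corridor at 1, seat $i-1$ at 10, and seat $i+1$ at $10+h_i$, where $|h_i|\le5$. A *positive lap from $i$* enters at $i$, passes $i+1,i+2,\ldots$ and leaves by the corridor of $i-1$. A *negative lap from $i$* goes the other way and leaves by the corridor of $i+1$.

LEMMA VI.2  Suppose that a table has been used only for $p$ positive and $q$ negative laps, of which $p_i$ and $q_i$ were from seat $i$. Suppose that
$$p_i+q_i\le 2+\min(p-p_i,\;q-q_i)\quad\text{for all }i. \tag{2}$$
Then a token entering at seat $j$ makes a positive lap if $(p-p_j)-(q-q_j)<h_j$, and a negative lap if $(p-p_j)-(q-q_j)>h_j$. In both cases it meets no tie.

PROOF  Seat $i$ now values its corridor at $1+p_i+q_i$, seat $i-1$ at $10+p-p_i$, and seat $i+1$ at $10+h_i+q-q_i$. This gives the first step. By (2), every seat strictly prefers both adjacent seats to its corridor, so the token continues around the table. At the last seat both adjacent seats are banned, and it takes the corridor. □

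LEMMA VI.3  The following devices exist. Each works without ties for any sequence of uses.

- A *merge* has two input corridors and one output corridor, and sends the token from either input to the output.
- A *toggle* has one input and two outputs, which it uses alternately.
- An *adapter* has an input, an output and a two-way corridor. It sends the token from the input to the two-way corridor, and from the two-way corridor to the output.

PROOF  A block $P$ consists of two seats $i-1,i$, with $h_i=5$, input at $i$ and output at $i-1$. A block $Q$ consists of two seats $i,i+1$, with $h_i=-5$, input at $i$ and output at $i+1$.

Each device is a single table, made of three consecutive seats $-1,0,1$ and some blocks in any order. Below, each letter $P$ or $Q$ is a separate block, arrows are corridors, and unspecified $h_i$ are 0.

*Merge* (11 seats, $h_1=5$, $h_{-1}=-5$):

- first input → $Q$ → seat 1;
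- second input → $P$ → seat $-1$;
- seat 0 → $P$ → $Q$ → output.

*Toggle* (11 seats, $h_0=1$):

- input → seat 0;
- seat $-1$ → $P$ → $P$ → first output;
- seat 1 → $Q$ → $Q$ → second output.

*Adapter* (15 seats, $h_0=h_1=5$):

- input → $P$ → $Q$ → $Q$ → seat 1;
- the two-way corridor is at seat 0;
- seat $-1$ → $P$ → $Q$ → $Q$ → output.

We show by induction on the number of entries to the table that each entry produces a lap. The lap is positive if $h_i=5$ and negative if $h_i=-5$. At seat 0 of the toggle it is alternately positive and negative.

Call one use of a merge or adapter, or two consecutive uses of a toggle, a *round*. With the stated directions, a round has two laps of each sign, or three of each sign for the toggle. Hence $|p-q|\le3$ throughout.

In a round, the number of laps from any given seat is at most 2. It is also at most the number of positive laps from the other seats, and at most the number of negative laps from the other seats. Summing over the completed rounds, and allowing 2 for the current round, gives (2).

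If $h_i=5$, then $q_i=0$, so $(p-p_i)-(q-q_i)\le3<h_i$ and the next lap from $i$ is positive. The case $h_i=-5$ is symmetric. At successive entries to seat 0 of the toggle, $(p-p_0)-(q-q_0)$ is alternately 0 and 2, while $h_0=1$. Lemma VI.2 completes the induction. □

From now on we use merges without comment wherever several corridors lead to one input. Corridors that are never used end blindly.

A *register* is one agent with three corridors $a,b,c$, initially valued at $1,2,10$. Each is the two-way corridor of an adapter. This gives three inputs, *up*, *down* and *read*, which reach the agent by $a,b,c$ respectively. It also gives three outputs, *yes*, *no* and *done*, which leave the agent by $a,b,c$ respectively.

Let $u,d,r$ count the ups, downs and reads. We shall always keep
$$u\le r+2,\qquad d\le r+2. \tag{3}$$
Then $c$ has strictly the highest value, so *up* and *down* lead to *done*. A *read* leads to *no* if $u=d$, and to *yes* if $u\ge d+2$. We shall read only in these two cases, so no ties occur.

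LEMMA VI.4  There is a device, the *flag*, with inputs *arm* and *pass* and outputs *ready*, *straight* and *aside*, that behaves as follows without ties. It is initially idle. When it is idle, *pass* leads to *straight*, while *arm* leads to *ready* and arms it. When it is armed, *pass* leads to *aside* and makes it idle.

PROOF  Take a register. With a tree of three toggles, distribute its output *done* cyclically over corridors $D_1,D_2,D_3,D_4$. With another toggle, distribute *yes* alternately over $Y_1,Y_2$. Connect:

- *arm* → *up*, $D_1$ → *up*, $D_2$ → *ready*;
- *pass* → *read*, *no* → *straight*;
- $Y_1$ → *read*, $Y_2$ → *down*, $D_3$ → *down*, $D_4$ → *aside*.

Passing an idle flag makes one read. Arming makes two ups. Passing an armed flag makes two reads and then two downs, after which $u=d$ and all four toggles are back in their initial phase. Condition (3) holds throughout. □

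PROOF OF THEOREM VI.1  First modify the machine by adding two counters. Before each original instruction, increment the first new counter, move its contents to the second, and move them back. This does not affect halting. If the machine runs forever, some original instruction is now executed infinitely often with unbounded gaps.

Represent a counter with value $x$ by a register with $u-d=2x$, and rewrite the program as a finite flow chart of *calls* to registers. An increment becomes *up, up, read, read*, and a decrement becomes *down, down, read, read*, with the answers ignored. A test becomes *read*. Condition (3) holds.

Several calls may use the same register, so the token must find its way back to the right place in the flow chart. Give each call one flag for each output that it can produce. Put all flags belonging to the same output of a register in series: the output leads to *pass* of the first flag, and *straight* of each flag leads to *pass* of the next.

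All flags will be idle between calls. A call arms its own flags and then enters the register. On leaving the register, the token goes straight through the flags of other calls and is turned aside by a flag of this call. Its position now identifies both the call and the answer. After an *up* or a *down* all flags are idle, and we lead the token to the next call.

A *read* has two flags, $F$ and $G$, and one is still armed. To clear it, put a merge immediately before the *pass* input of each, and lead their *aside* outputs to the *pass* inputs of two further flags $F'$ and $G'$.

If the token is turned aside by $F$, it goes straight through the idle flag $F'$. From there we let it arm $G'$ and enter the merge before $G$. It is turned aside by $G$ and then by $G'$. All flags are now idle, and we lead the token to the call that follows the answer belonging to $F$. The other case is wired symmetrically, from *straight* of $G'$ to *aside* of $F'$.

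The initial agent is the free end of a corridor leading to the first call. The halting instructions lead by a corridor to an agent $H$ on a cycle of $L+2$ agents. Agent $H$ values that corridor at 1 and its two neighbours on the cycle at 4 and 3. The other agents of the cycle value their neighbours at 1. A token that reaches $H$ circles this ring forever, without ties.

So $H$ receives the token exactly when the machine halts, and then the path ends in a ring. Otherwise an agent on the corridor leading into some original instruction receives the token infinitely often with unbounded gaps. Such a path is not eventually periodic. □

## VII  AFTERMATH

The game, its stabilization for $L=0$ and its reading as a model of corruption are due to Weijland [1]. I know of no earlier study of the game with a ban.

The closest relative of the Shape Theorem concerns railway switches that change *every* time the train arrives by the unselected branch. Chalcraft and Greene [2] and, independently, Aaronson [3] showed that at most two such switches keep changing. Counting the tracks that are open at both ends, as in Claim 4 of Lemma III.3, is an idea I recall from that setting. Corollary IV.2 extends their theorem to switches with arbitrary finite delays. Theorem IV.1 also allows any degree and lets the stem itself change, which is where the theta and the figure-eight come from.

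Choosing the best site not visited in the last $L$ steps is the rule of the *tourist walk* of Lima, Martinez and Kinouchi [4]. There the preferences are fixed, so periodicity is automatic. Le Goff and Raimond [5] study a non-backtracking random walk that is reinforced at vertices. For sufficiently strong reinforcement they conjecture that it settles on a cycle or a dumbbell. Our rule is different, and we do not prove their conjecture.

The plan of Section VI, computing with one vehicle and a few kinds of switch, goes back to [2]. See Margenstern [7] for railway simulations of register machines, and Ani, Demaine, Hendrickson and Lynch [8] for a general theory of such devices. In those works the switches are given. The new step here is to build them from agents whose preferences change with every gift.

Three questions remain open.

*Intermediate Bans*
Under seniority, bans 0 and 1 always lead to a periodic path, and bans from 14 onwards need not. What is the least ban that permits an aperiodic path? The number 14 comes only from the 15 seats of the adapter.

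*Time to Stabilize*
For ban 0, Weijland's proof bounds the erratic phase by about $N^2$ times the largest initial value, where $N$ is the number of agents. Corollary V.3 gives no explicit bound for ban 1. Is there one that is polynomial in these two quantities?

*Random Ties*
The example in Section V needs carefully coordinated ties. If ties under ban 1 are broken uniformly at random, is the community almost surely one of the four shapes?
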